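# Persistence B-Spline Grids: Tight Hardness of Certifying Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistence B-spline grid (PBSG) turns a persistence diagram into a vector by $N$ iterations of least-squares spline fitting. Its proven stability coefficient grows with $N$, whereas the coefficients measured in experiments are small. We show that no efficiently computable, diagram-dependent bound can close this gap unless P = NP, when the grid size is part of the input and perturbations move points without creating or deleting any. For every $C^4$ local eminence function that is not a polynomial of degree at most three, it is NP-hard to distinguish diagrams near which the 1-Wasserstein stability coefficient is at most $1$ from diagrams near which it is at least $N^{1-\varepsilon}$. The exponent $1$ is optimal. For nonzero polynomials of degree at most three, the optimal exponent is $1/2$. For global eminence functions with a Gaussian or sinc-Gaussian kernel, the gap is $N^{\varepsilon}$ versus $N^{1-\varepsilon}$. In the cases with exponent $1$, the robustness radius of a linear classifier is NP-hard to approximate within any power of the number of points. We also give explicit diagrams whose instability is detected by small independent symmetric noise only with exponentially small probability.

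## 1 Introduction

Persistent homology summarizes the shape of data in a *persistence diagram* (PD). Learning algorithms usually receive a vector computed from the PD, and a stability theorem bounds the change of this vector by a multiple of the Wasserstein distance. The size of the multiple determines how much noise a prediction can provably withstand.

Dong, Lin and Zhou (2019) proposed a vectorization based on data fitting. Each point of a PD receives an *eminence value*, a bicubic spline is fitted to these values by $N$ steps of an iteration called LSPIA, and the spline coefficients form the vector. They proved a stability coefficient that grows quadratically in $N$ and remarked that the best coefficient is hard to determine. They estimated it by perturbing random diagrams, and found values below $10$.

These findings suggest replacing the worst-case coefficient by a guaranteed bound for the diagram at hand. We determine how much an efficient algorithm can gain in this way.

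### 1.1 Related Work

**Certified vectorizations.** Agerberg et al. (2025) and Bagchi et al. (2026) derive robustness certificates for classifiers of PDs from global Lipschitz bounds. For additive representations, such as persistence images (Adams et al., 2017), one can also optimize directly. If each of $M$ points may move by $r$, the extreme score of a linear classifier is a sum of $M$ separate planar maxima. We know of no earlier hardness result for the stability of a fixed vectorization of PDs.

**Robust nonsingularity.** The closest results concern matrices with uncertain entries. Poljak and Rohn (1993) and Nemirovskii (1993) proved that testing their nonsingularity is NP-hard, and Coxson (1994) deduced the hardness of recognizing P-matrices. We borrow two ideas from this literature: the bilinear form of MAX-CUT, and the passage between bounded and nonnegative parameters. For independently varying entries, the distance to singularity is determined up to a factor linear in the dimension by a condition number (Rump, 1999). With repeated parameters it is inapproximable (Fu, 1997).

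Those reductions choose the matrix and decide which entries are uncertain. Here every row is a vector of B-spline values, every row is perturbed, and the right-hand side is dictated by the eminence function.

**Neural networks and structured systems.** Verifying robustness (Katz et al., 2017) and computing Lipschitz constants (Virmaux and Scaman, 2018) are NP-hard for neural networks, whose weights encode the hard instance. In our results the diagram encodes it. Simulating general linear equations inside a structured family is in the spirit of Kyng and Zhang (2017).

### 1.2 Contributions of This Work

Fix an eminence function satisfying Assumption 1 below, which assigns it an exponent $\alpha\in\{1/2,1\}$. The grid size is part of the input, and perturbations preserve the number $M$ of points.

1. The stability coefficient near a diagram is always at most $N^\alpha$ times a polynomial in $M$ and the grid size. It is NP-hard to distinguish a coefficient of at most $N^\varepsilon$ from one of at least $N^{\alpha-\varepsilon}$. For local eminence functions, $N^\varepsilon$ can be replaced by $1$ (Theorem 8).
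2. For $\alpha=1$, the robustness radius of a linear classifier is NP-hard to approximate within any power of $M$. The distance to a loss of rank in bicubic spline fitting is NP-hard to approximate even within $2^{M^{1/2-\varepsilon}}$ (Theorem 10).
3. Without any complexity assumption, estimation by small independent symmetric perturbations fails on explicit diagrams (Theorem 11).

## 2 Background

Unmarked norms are Euclidean or spectral, and logarithms have base two. Implied constants depend only on the eminence function.

### 2.1 Persistence B-Spline Grid

Let $h$ be the grid size and $H=h-3$. We fix the normalization so that a diagram $D=\{P_l=(x_l,y_l)\}_{l=1}^M$ satisfies $(x_l,y_l-x_l)\in[0,1]^2$. The *site* of a point $(x,y)$ is $(s,t)=H(x,y-x)$, so the knots are integers. On $[3,H-3]^2$ the basis functions are $\beta(s-i)\beta(t-j)$, where

$$
\beta(s)=\begin{cases}\tfrac23-s^2+\tfrac12|s|^3,&|s|\le1,\\ \tfrac16(2-|s|)^3,&1\le |s|\le2,\\ 0,&|s|\ge2.\end{cases}
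$$

A site *touches* the index $(i,j)$ if $|s-i|<2$ and $|t-j|<2$. By the theorem of Schoenberg and Whitney (1953), a square matrix $(\beta(s_a-i_b))$ with increasing $s_a$ and $i_b$ is invertible exactly when its diagonal has no zero.

The collocation matrix $B$ has one row of basis values for each site. The eminence vector is $z=(f_D(P_l))_l$, where

$$
f_D(x,y)=\mathcal E(y-x)\quad\text{(local)},\qquad
f_D(x,y)=\sum_l(y_l-x_l)\,\mathcal K(x-x_l,y-y_l)\quad\text{(global)}.
$$

The PBSG after $N$ iterations is

$$
\Phi_N(D)=F_N(B)z,\qquad F_N(B)=\frac1C\sum_{j<N}T^jB^{\mathrm T},\qquad T=I-\frac1CB^{\mathrm T}B .
$$

We take $C=M$ in the local case and $C=M^2$ in the global case, the smallest values allowed in the theorems of Dong et al. The rows of $B$ are probability vectors, so $\|B\|^2\le C$.

**Assumption 1.** One of the following holds.

1. The function is local, and $\mathcal E\in C^4[0,1]$ is not a polynomial of degree at most three. Set $\alpha=1$.
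2. The function is local, and $\mathcal E$ is a nonzero polynomial of degree at most three. Set $\alpha=1/2$.
3. The function is global, $\mathcal K\in C^5(\mathbb R^2)$ is even, and $\partial_y^4\mathcal K(0,0)\ne0$. Set $\alpha=1$.

This covers the sigmoid and the sinc-Gaussian kernel selected by Dong et al., and all their other candidates except the polynomial kernel.

Fix a rational $t_0\in(0,1)$, with $\mathcal E^{(4)}(t_0)\neq0$ in case 1 and $\mathcal E(t_0)\ne0$ in case 2. For a polynomial $\mathcal E$ of degree at most three and sites in $[3,H-3]^2$, polynomial reproduction gives

$$
z=Bc^*,\qquad \Phi_N=c^*-T^Nc^*,\qquad c^*_{ij}=\mathcal E(j/H)-\frac{\mathcal E''(j/H)}{6H^2}. \tag{1}
$$

### 2.2 Stability Coefficient of a Diagram

A *lattice diagram* has distinct sites in $\frac14\mathbb Z^2\cap[4,H-4]^2$. For $1\le p\le\infty$, let $\mathcal N_p(D,r)$ consist of the diagrams $\{P'_l\}_{l=1}^M$ for which the displacements $\|P_l-P_l'\|_\infty$ have $\ell_p$ norm at most $r$. Then $\mathcal N_1\subset\mathcal N_p\subset\mathcal N_\infty$. For a lattice diagram and $r\le1/(20HM)$, define

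$$
\Lambda_{N,p}(D,r)=\sup_{D'\ne D''\in\mathcal N_p(D,r)}\frac{\|\Phi_N(D')-\Phi_N(D'')\|}{W_1(D',D'')}.
$$

Matching $P'_l$ with $P_l''$ costs at most $2Mr$, while any other matching costs at least $1/(4H)-2r$. Hence $W_1(D',D'')=\sum_l\|P_l'-P_l''\|_\infty$, as in Dong et al. The mean value theorem gives

$$
\|B'-B''\|=O(h)\,W_1,\qquad \|z'-z''\|=O(M)\,W_1,\qquad\|z'\|=O(M^{3/2}). \tag{2}
$$

## 3 Construction and Algorithm

Section 3.1 arranges sites so that $Bc=0$ describes a linear circuit whose wiring survives every small perturbation. Section 3.2 multiplies by a matrix with such a circuit, and Section 3.3 encodes a graph.

### 3.1 Spline Networks

Move the origin to an integer point nearest to $(H/2,Ht_0)$. Each *position* $(a,b)\in\mathbb Z^2$ has local coordinates with origin $(4a,4b)$. In these coordinates its *block* is the index set $\{-2,\dots,3\}^2$, and its *ports* are the indices $\{0,1\}^2$. Each port faces the diagonally adjacent position on its side. We call $b$ the *level*.

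**Definition 1 (Network).** A network has a finite set of *nodes*, which are positions with $a+b$ even. Take the smallest rectangle containing the nodes and their eight neighbours. Its remaining positions are *holes*. One further *isolated hole* lies two positions to the left of the rectangle. The sites are as follows, in local coordinates.

- A hole carries the 36 sites $\{-\frac34,-\frac14,\frac14,\frac34,\frac54,\frac74\}^2$.
- A node carries two *gate sites*, with different values of $s\in\{-1,\frac12,2\}$ and with $t\in\{-\frac12,0,\frac12,1,\frac32\}$.
- Diagonally adjacent nodes are joined by a *link*, a site midway between their facing ports. For example, $(\frac52,\frac52)$ joins $(1,1)$ to $(4,4)$.
- A port of a node that faces a hole may carry a *pin*, a site at the corresponding midpoint.
- A link to the upper right may be replaced by a *switch* at $(3,\frac52)$, provided that the port $(5,4)$ is pinned.

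Ports of nodes are *live*, and indices in blocks of holes are *dead*. No index is both, since a block contains no ports but its own. Given coefficients $c$, the *inputs* of a node are $(c_{00},c_{10})$ and its *outputs* are $(-c_{01},-c_{11})$. An unpinned input facing a hole is a *source*. A pinned output is a *test*.

**Lemma 2.** *Suppose every site moves by at most $\delta$ in each coordinate, where $\delta$ is below an absolute constant. Then only live and dead indices are touched, and the dead part of any vector $c$ has norm $O(\|Bc\|)$. If the dead part is zero, $Bc=0$ is equivalent to the following equations.*

1. *At a node, $\mathrm{out}=\tilde G\,\mathrm{in}$. The $2\times2$ matrix $\tilde G$ is within $O(\delta)$ of its unperturbed value, called the gate.*
2. *Along a link, $\mathrm{in}=\gamma\,\mathrm{out}$ with $\gamma=1+O(\delta)$.*
3. *Along a switch, $\mathrm{in}=\gamma\,\mathrm{out}$ with $0\le\gamma=O(\delta^3)$, and $\gamma=0$ if $s\ge3$.*
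4. *Every pinned port is zero.*

*For arbitrary $c$, these equations hold with errors $O(\|Bc\|)$. The row of a test is needed only for its own equation.*

**Proof.** The sites of a hole remain in $(-1,2)^2$ and touch only its block. Their unperturbed matrix is a tensor square, invertible by the Schoenberg–Whitney theorem. Its inverse stays bounded for small $\delta$. Summing over the holes bounds the dead part.

Every other site touches only indices in $\{-3,\dots,4\}^2$ relative to some node. If such an index is a port, it is live or dead. Otherwise it lies in the blocks of two horizontally or vertically adjacent positions of the rectangle. One of them has odd parity, so the index is dead.

A gate site touches only indices with $-2\le j\le3$, so its live indices are ports of its own node. Its equation is

$$
\pi(s)\cdot\mathrm{out}=\lambda(t)\,\pi(s)\cdot\mathrm{in},\qquad \pi(s)=(\beta(s),\beta(s-1)),\quad\lambda(t)=\frac{\beta(t)}{\beta(t-1)}. \tag{3}
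$$

For $s=-1,\frac12,2$, the vector $\pi(s)$ is proportional to $(1,0),(1,1),(0,1)$. Any two of these are independent, which proves item 1.

A site in $(2,3)^2$ touches no live index except $(1,1)$ and $(4,4)$. If $(4,4)$ is dead, the equation is $c_{11}=0$. Otherwise it has the form in item 2, with

$$
\gamma=\left(\frac{(3-s)(3-t)}{(s-2)(t-2)}\right)^3. \tag{4}
$$

The other corners are symmetric. A switch with $s<3$ also obeys (4). With $s\ge3$, its only live indices are $(4,4)$ and possibly the pinned port $(5,4)$, so $\gamma=0$.

In each case we inverted a number or a $2\times2$ matrix with bounded inverse. This proves the error bound. ∎

For networks, we discard the zero columns of $B$, where $\Phi_N$ vanishes. We write $\sigma(D')$ for the minimum of $\|Bc\|$ over unit vectors on the remaining indices. Given source values $\mathbf x$, the equations other than the tests determine, level by level, a vector $v(\mathbf x)$ with zero dead part.

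### 3.2 Multiplication by an Integer Matrix

The five allowed values of $t$ give $\lambda(t)=23,4,1,\frac14,\frac1{23}$. By (3), for $\lambda,\mu$ in this list we have the gates

$$
\operatorname{diag}(\lambda,\mu),\qquad G(\lambda,\mu)=\begin{pmatrix}\lambda&0\\ \mu-\lambda&\mu\end{pmatrix},
$$

and their mirror images, obtained by exchanging left and right. This set is closed under inversion. We say that the node $(a,b)$ acts on *wires* $a$ and $a+1$. Links preserve this numbering.

**Lemma 3.** *Let $A$ be an integer $n'\times n$ matrix with $n'\ge n$ and entries bounded by $U\ge2$. One can construct in polynomial time a network with $n$ sources whose outputs on wires $1,\dots,n'$ at the top level are $A\mathbf x$. Its nodes are the even positions with $0\le a\le n+n'$ and $1\le b\le d$, where $d=O(n'\log U)$ is even. The gates on level $d$ are identities.*

*If the sites move by at most $\delta$, where $\delta$ is below a fixed negative power of $n'U$, then the map between any two levels has norm at most $(n'U)^{O(1)}$, and $A$ changes by at most $(n'U)^{O(1)}\delta$.*

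**Proof.** Let $J(e)=\begin{pmatrix}1&0\\e&1\end{pmatrix}$. Then

$$
J(1-\lambda)=\operatorname{diag}(\lambda^{-1},1)\,G(\lambda,1),\qquad J(4e)=\operatorname{diag}(1,4)\,J(e)\operatorname{diag}(1,\tfrac14).
$$

Since $22-7\cdot3=1$, the matrices $J(\pm1)$ are products of gates. Base-four expansion writes $J(e)$, for $|e|\le U$, as a product of $O(\log U)$ gates. The quarter turn equals $J(1)^{\mathrm T}J(-1)J(1)^{\mathrm T}$. Hence the *crossing* $(X,Y)\mapsto(Y+eX,-X)$ is also a product of $O(\log U)$ gates.

Put the sources on wires $1,\dots,n$ of level 1 and pin all other inputs that face holes. The next $n'$ wires then start at zero and serve as accumulators. In round $n-j+i$, let source $j$ cross accumulator $i$, on wires $i+j-1$ and $i+j$, with $e=(-1)^{i-1}A_{ij}$. The pairs in one round are disjoint and have equal parity. A round therefore fits into $O(\log U)$ levels, padded with identity gates. At the end, accumulator $i$ lies on wire $i$ and holds $(A\mathbf x)_i$.

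After each round, the total map is a signed permutation times $\begin{pmatrix}I&0\\A'&I\end{pmatrix}$, where $A'$ keeps some entries of $A$. A partial round and its inverse have norm at most $U^{O(1)}$. Thus all products of consecutive levels have norm at most some $\Gamma=(n'U)^{O(1)}$.

By Lemma 2, a perturbation changes each level by $O(\delta)$. If $\tilde\Gamma$ is the largest norm of a perturbed product, telescoping bounds the change of any product by $O(d\delta\Gamma\tilde\Gamma)$. For small $d\delta\Gamma$ this gives $\tilde\Gamma\le2\Gamma$, and both claims follow. ∎

### 3.3 Algorithm for the Diagram of a Graph

Take a simple graph with $\nu\ge2$ vertices and Laplacian $Q$, and an integer $1\le k\le\nu^2$. Deciding whether there is a cut with at least $k$ edges is NP-complete (Garey, Johnson and Stockmeyer, 1976).

Put $n=2\nu+1$. For $\theta=(\theta_0,\theta^-,\theta^+)\in[-1,1]^{1+\nu+\nu}$, with entries numbered $0,\dots,2\nu$, define

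$$
A(\theta)=A_0-\operatorname{diag}(\theta)A_1=\begin{pmatrix}4k-2&0&-\mathbf 1^{\mathrm T}\\-\theta^-&I&0\\0&-\operatorname{diag}(\theta^+)Q&I\end{pmatrix},\qquad q(\theta)=4k-2-(\theta^+)^{\mathrm T}Q\theta^- .
$$

Here $A_0,A_1$ are integer matrices, and row $0$ of $A_1$ is zero. The vector $\mathbf x_\theta=(1,\theta^-,\operatorname{diag}(\theta^+)Q\theta^-)$ satisfies $A(\theta)\mathbf x_\theta=(q(\theta),0,\dots,0)$. Elimination gives

$$
\|A(\theta)^{-1}\|\le\nu^{O(1)}\bigl(1+1/|q(\theta)|\bigr). \tag{5}
$$

Since $Q$ is positive semidefinite, the maximum of $(\theta^+)^{\mathrm T}Q\theta^-$ is attained at equal sign vectors and is four times the maximum cut. Thus **$q\ge2$ on the whole cube if there is no cut with at least $k$ edges.**

The network will impose row $i$ of $A(\theta)$ through an *arch*, with $\theta_i$ controlled by one switch. The arch amplifies the switch, so that a tiny movement sweeps through nearly all of $[-1,1]$. Positivity prevents larger movements from leaving this interval.

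**Algorithm 1 (Diagram of a graph).** The input is the graph, $k$, an arm length $\ell$ and the grid size $h$.

1. For $0\le i\le2\nu$, put $e_i=(2\ell+4)(i+1)$. Apply Lemma 3 with $n'=(2\ell+4)(n+1)$ and sources $\mathbf x=(x_0,\dots,x_{2\nu})$. Place $((A_0+A_1)\mathbf x)_i$ on wire $e_i+1$ and $((A_0-A_1)\mathbf x)_i$ on wire $e_i+2\ell+2$. Place $x_0$ on wire $e_0$, and let the other rows be zero.
2. On level $d$, keep only the *feet* $(e_i,d)$ and $(e_i+2\ell+2,d)$.
3. For $1\le j\le\ell$, add a left-arm node $(e_i+j,d+j)$ with gate $G(1,4)$. Add a right-arm node $(e_i+2\ell+2-j,d+j)$ with the mirror image of $G(\frac14,1)$.
4. Add the apex $(e_i+\ell+1,d+\ell+1)$ with gate $G(1,4)$. Pin its right output; this is test $i$.
5. Pin every arm input that faces a hole. Replace the link from the left foot to the left arm by switch $i$.
6. Output the diagram $D$ whose sites are those of this network.

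Write $o$ for the index of the source $x_0$, and put

$$
R=\nu2^\ell,\qquad r=\frac{(\nu\ell)^{-c_0}}{2H},\qquad\rho=\frac{2^{-\ell/2}}H,\qquad L=(hR)^{c_2}.
$$

We always require $\ell\ge c_1\log\nu$ and $h\ge c_1\ell\nu^2$. The integer constants $c_0,c_1,c_2$ are chosen sufficiently large, in this order.

The network has width $O(\ell\nu)$ and height $O(\ell\nu\log\nu)$. Therefore $D$ is a lattice diagram with $M=O(\ell^2\nu^2\log\nu)$ points, and $\rho\le r\le1/(20HM)$. Taking $c_1$ large places its birth–persistence coordinates in any prescribed neighbourhood of $(1/2,t_0)$. The algorithm never evaluates the eminence function.

## 4 Hardness of Certifying Stability

The argument has three steps.

1. We reduce the collocation matrix of any diagram near $D$ to a matrix close to $A(\theta)$.
2. We show that the PBSG is stable where $q\ge2$ and unstable near a suitable zero of $q$.
3. We choose the parameters and deduce the hardness results.

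### 4.1 Reduction to a Small Matrix

Let $D'\in\mathcal N_\infty(D,r)$, so that the sites move by at most $\delta=(\nu\ell)^{-c_0}$. Let $S$ be the $n\times n$ matrix that sends $\mathbf x$ to the tested outputs of $v(\mathbf x)$.

**Lemma 4.** *There are $\theta=\theta(D')\in[-1,1]^n$ and a diagonal matrix $\Omega$ with entries at least $2^{-\ell}$ such that*

$$
S=\Omega\,(A(\theta)+\Delta),\qquad\|\Delta\|\le(\nu\ell)^{O(1)}\delta. \tag{6}
$$

*If the birth coordinate of switch $i$ has not decreased, then $\theta_i=1$. If $S$ is invertible, then*

$$
1/\sigma(D')\le R^{O(1)}\bigl(1+\|S^{-1}\|\bigr). \tag{7}
$$

*In particular, $q(\theta)\ge2$ implies $\sigma(D')\ge R^{-O(1)}$.*

**Proof.** Each arm node has one pinned input. By Lemma 2, it multiplies the signal by $3+O(\delta)$ on the left arm and by $\frac34+O(\delta)$ on the right arm. The apex adds its inputs with weights $3+O(\delta)$ and $4+O(\delta)$.

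Test $i$ therefore reads $w_i'$ times the signal from the left foot plus $w_i$ times the signal from the right foot, where $w_i\ge2^{-\ell}$ and $w_i'\ge0$. Moreover, $w_i'=0$ if the switch has $s\ge3$. Put

$$
\Omega_{ii}=w_i+w_i',\qquad\theta_i=\frac{w_i-w_i'}{w_i+w_i'}.
$$

Then the identity in (6) holds, and row $i$ of $\Delta$ is a convex combination of the errors at the two feet. Lemma 3 bounds these errors. In particular, the amplification in the arms does not enlarge $\Delta$.

For (7), let $\|Bc\|\le1$ and let $\mathbf x$ be the source entries of $c$. Every equation of Lemma 2 holds with error $O(1)$. Signals and errors grow by at most $(\nu\ell)^{O(1)}$ below the feet and by $2^{O(\ell)}$ above them. Hence

$$
\|c-v(\mathbf x)\|\le R^{O(1)},\qquad\|v(\mathbf x)\|\le R^{O(1)}\|\mathbf x\|.
$$

The tests give $\|S\mathbf x\|\le R^{O(1)}$, which proves (7). Finally, if $q\ge2$, then (5) and the choice of $c_0$ give $\|\Delta\|\,\|A(\theta)^{-1}\|\le\frac12$. Thus $\|S^{-1}\|\le R^{O(1)}$. ∎

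Call $D'$ *regular* if $q(\theta(D'))\ge2$. The diagram $D$ itself is regular, since $\theta(D)=\mathbf 1$ and $Q\mathbf 1=0$.

### 4.2 Stable and Unstable Diagrams

The next lemma collects routine perturbation estimates for gradient descent; compare Hardt, Recht and Singer (2016) and Chen, Jin and Yu (2018).

**Lemma 5.** *Let $\|B\|^2,\|B'\|^2\le C$ and $b=\|B-B'\|$.*

1. *We have $\|F_N(B)\|\le2\sqrt{N/C}$, $\ \|F_N(B)-F_N(B')\|\le5Nb/C$ and $\|T^N-T'^N\|\le4b\sqrt{N/C}$.*
2. *Suppose both matrices are injective with singular values at least $\sigma$. Then $F_N(B)=(I-T^N)B^+$, $\ \|T^N\|\le e^{-N\sigma^2/C}$, and*
$$
\|T^N-T'^N\|\le\frac{2Nb}{\sqrt C}\Bigl(1-\frac{\sigma^2}C\Bigr)^{N-1}.
$$
*Both $\|F_N(B)-F_N(B')\|$ and $\|B^+-B'^+\|$ are at most $5Cb/\sigma^4$.*

The proof is in the Appendix. Item 1, together with (1) and (2), shows that every lattice diagram satisfies

$$
\Lambda_{N,p}\le(hM)^{O(1)}N^\alpha. \tag{8}
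$$

**Lemma 6 (Stability).** *For regular $D',D''\in\mathcal N_\infty(D,r)$ and every $N$,*

$$
\|\Phi_N(D')\|\le L,\qquad\|\Phi_N(D')-\Phi_N(D'')\|\le L\,W_1(D',D'').
$$

*If the eminence function is local, $h\ge R^{c_2}$ and $N\ge L$, the second inequality holds with coefficient $1$.*

**Proof.** The two inequalities follow from (2), Lemma 4 and Lemma 5(2).

In the local case, split $\mathcal E$ into its cubic Taylor polynomial at $t_0$ and a remainder. All persistences lie within $R^{O(1)}/h$ of $t_0$. There the remainder is at most $R^{O(1)}h^{-4}$, and its derivative is at most $R^{O(1)}h^{-3}$. By (1),

$$
\Phi_N=c^*-T^Nc^*+F_N(B)z_{\mathrm{rem}},
$$

where $c^*$, restricted to the touched indices, is fixed and has norm at most $R^{O(1)}$. We have $N(1-\sigma^2/C)^{N-1}\le R^{O(1)}/N$. Lemma 5(2) now bounds the coefficient by $R^{O(1)}(h/N+h^{-3})$, which is at most $1$. ∎

**Lemma 7 (Instability).** *Suppose the graph has a cut with at least $k$ edges. Then $\mathcal N_1(D,\rho)$ contains a diagram with $\sigma=0$, and*

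$$
\Lambda_{N,1}(D,\rho)\ge N^\alpha/L\qquad\text{for all }N\ge L.
$$

*If $\alpha=1$ and $N\geq L$, some $D'\in\mathcal N_1(D,\rho)$ also satisfies $\Phi_N(D')_o\ge\sqrt N/L$.*

The proof is in the Appendix. The switches supply a singular matrix, and the main task is to show that the prescribed eminence values excite its kernel.

### 4.3 Hardness for PBSG

The grid size $h$ is always written in unary.

**Theorem 8 (Hardness of the Stability Coefficient).** *Fix an eminence function satisfying Assumption 1, $0<\varepsilon<\alpha/2$ and $\kappa\ge0$. Given a lattice diagram $D$, a grid size $h$, a rational radius $r\le 1/(20HM)$ and a number $N$ in unary with $hM\le N^\varepsilon$, it is NP-hard to distinguish*

$$
\Lambda_{N,\infty}(D,r)\le N^\varepsilon\qquad\text{from}\qquad\Lambda_{N,1}(D,r/M^\kappa)\ge N^{\alpha-\varepsilon}.
$$

*For local eminence functions, the first alternative can be replaced by $\Lambda_{N,\infty}(D,r)\le1$.*

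**Proof.** Apply Algorithm 1 with $\ell$ a sufficiently large constant multiple of $\lceil\log\nu\rceil$, so that $\rho\le r/M^\kappa$. Take $h=R^{c_2}$ and $N=L^{\lceil1/\varepsilon\rceil}$. These numbers are polynomial in $\nu$, and $hM\le L\le N^\varepsilon$.

If there is no cut with at least $k$ edges, every diagram in $\mathcal N_\infty(D,r)$ is regular, and Lemma 6 gives the first alternative. Otherwise Lemma 7 gives the second. ∎

A *certifier with loss $F$* is an algorithm that outputs a number between $\Lambda_{N,p}(D,r)$ and $F\max\{1,\Lambda_{N,p}(D,r)\}$.

**Corollary 9 (Optimal Exponent).** *Under Assumption 1, for every $1\le p\le\infty$ there is a polynomial-time certifier with loss $(hM)^{O(1)}N^\alpha$. Unless P = NP, there is none with loss $(hM)^{O(1)}N^{\alpha'}$ for any $\alpha'<\alpha$.*

**Proof.** The first certifier outputs the bound (8). A certifier with loss $(hM)^aN^{\alpha'}$ would separate the alternatives of Theorem 8 whenever $(a+2)\varepsilon<\alpha-\alpha'$. ∎

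Thus the best exponent is attained by a bound that ignores the locations of the points.

The *robustness radius* of a classifier at $D$ is the infimum of the radii $r'$ for which its decision is not constant on $\mathcal N_p(D,r')$. The *rank radius* is the infimum of those $r'$ for which some diagram in $\mathcal N_p(D,r')$ has a collocation matrix of smaller rank than that of $D$.

**Theorem 10 (Hardness of the Radii).** *Fix $1\le p\le\infty$, $\kappa\ge0$ and $0<\varepsilon<1/2$, and consider lattice diagrams.*

1. *Under Assumption 1 with $\alpha=1$, take the classifier that compares a given coordinate of $\Phi_N$ with a given threshold. Its robustness radius is NP-hard to approximate within $M^\kappa$ if $N$ is written in unary, and within $2^{M^{1/2-\varepsilon}}$ if $N$ is written in binary.*
2. *The rank radius is NP-hard to approximate within $2^{M^{1/2-\varepsilon}}$.*

**Proof.** Take $h=c_1\ell\nu^2$, $N=4L^4$ and the classifier $\Phi_N(\cdot)_o\le L$. Every regular diagram, including $D$, is accepted and has $\sigma>0$. Without a cut of at least $k$ edges, both radii are therefore at least $r$. With such a cut, both are at most $\rho$ by Lemma 7.

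The ratio of these bounds is $r/\rho=2^{\ell/2-1}(\nu\ell)^{-c_0}$, and $M=O(\ell^2\nu^3)$. If $\ell$ is a large multiple of $\lceil\log\nu\rceil$, the ratio exceeds $M^{2\kappa}$ and $N$ is polynomial in $\nu$. If $\ell$ is a large power of $\nu$, the ratio exceeds the square of $2^{M^{1/2-\varepsilon}}$ and $N$ has polynomially many digits. ∎

## 5 Estimation by Random Perturbation

Dong et al. estimate the stability coefficient by the ratio $\|\Phi_N(D)-\Phi_N(D')\|/W_1(D,D')$ for a perturbed copy $D'$ of $D$. Our construction gives an unconditional limit on this method.

**Theorem 11 (Failure of Sampling).** *Under Assumption 1, for every $k\ge2$ there is an explicit lattice diagram $D$ with $O(k^2\log^3k)$ points, and there are $h,\,1/r,\,L\le k^{O(1)}$, with the following properties for all $N\ge L$.*

1. *$\Lambda_{N,1}(D,r)\ge N^\alpha/L$. If $\alpha=1$, the ratio above is at least $\sqrt N/L-L$ for some $D'\in\mathcal N_1(D,r)$.*
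2. *Let $D'$ be obtained by independent, symmetrically distributed displacements of the points, each of size at most $r$. With probability at least $1-(3/4)^k$,*
$$
\|\Phi_N(D)-\Phi_N(D')\|\le L\,W_1(D,D').
$$
*For local eminence functions, this holds with coefficient $1$.*

**Proof.** Apply Algorithm 1 to a graph consisting of $k$ disjoint edges, with $\ell=\lceil c_1\log\nu\rceil$ and $h=R^{c_2}$. It has a cut with $k$ edges, so Lemmas 6 and 7 give item 1.

Each edge $\{i,j\}$ contributes $(\theta_i^+-\theta_j^+)(\theta_i^--\theta_j^-)\le4$ to $(\theta^+)^{\mathrm T}Q\theta^-$. With probability at least $1/4$, the birth coordinates of switches $i$ and $j$ both fail to decrease. Then $\theta_i^-=\theta_j^-=1$ and the contribution is zero. These events are independent for different edges. If one occurs, then $q\ge4k-2-4(k-1)=2$, and Lemma 6 applies. ∎

## 6 Discussion

Under Assumption 1, the best exponent of $N$ in the loss of an efficient certifier is exactly $\alpha$, unless P = NP. The cause is the coupling between points that least-squares fitting introduces. The hard diagrams have no colliding points and stay away from the diagonal.

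These are worst-case results for growing grids. They do not contradict the small coefficients observed on random diagrams, and they make no claim about a fixed size such as $h=20$. Our radius $r$ is also smaller than the knot spacing by a polynomial factor. We leave open whether hardness persists when $N$ is polynomial and the points may move by a constant fraction of that spacing.

## Appendix: Proofs for Section 4

**Proof of Lemma 5.** Since $x(1-x)^{2j}\le1/(j+1)$ on $[0,1]$, we have $\|T^jB^{\mathrm T}\|\le\sqrt{C/(j+1)}$. Hence $\sum_{j<N}\|T^jB^{\mathrm T}\|\le2\sqrt{CN}$, which bounds $F_N$.

Differentiate $F_{j+1}=F_j+C^{-1}B^{\mathrm T}(I-BF_j)$ along the segment from $B$ to $B'$:

$$
\dot F_{j+1}=T\dot F_j+C^{-1}\dot B^{\mathrm T}(I-BF_j)-C^{-1}B^{\mathrm T}\dot BF_j .
$$

Here $I-BF_j=(I-BB^{\mathrm T}/C)^j$ has norm at most one. Summing the recursion gives $\|\dot F_N\|\le Nb/C+4Nb/C$. The derivative of $T^N$ is

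$$
-C^{-1}\sum_{j<N}T^j(\dot B^{\mathrm T}B+B^{\mathrm T}\dot B)T^{N-1-j},
$$

whose norm is at most $4b\sqrt{N/C}$. This proves item 1.

For item 2, the formula for $F_N$ is a geometric sum, and $\|T\|\le1-\sigma^2/C$. Telescoping with $\|T-T'\|\le2b/\sqrt C$ gives the displayed estimate, which is at most $2b\sqrt C/\sigma^2$. From $B^+=(B^{\mathrm T}B)^{-1}B^{\mathrm T}$ we obtain $\|B^+-B'^+\|\le(\sigma^{-2}+2C\sigma^{-4})b$. Combining these estimates with $\sigma^2\le C$ finishes the proof. ∎

**Proof of Lemma 7.** *Step 1: a family crossing a singularity.* Let $\chi\in\{\pm1\}^\nu$ describe a cut with $k^*\ge k$ edges, and put

$$
\tau=\sqrt{\frac{4k-2}{4k^*}}\in\Bigl[\frac1\nu,\,1-\frac1{4\nu^2}\Bigr].
$$

For $|\eta|\le1/(8\nu^2)$, set $\theta_0=1$ and $\theta^-=\theta^+=(\tau+\eta)\chi$. Then

$$
q=-4k^*\eta(2\tau+\eta),\qquad|\eta|\le|q|\le\nu^{O(1)}|\eta|.
$$

If only the switches move, the weights in Lemma 4 are $w_i=4(3/4)^\ell$ and $w_i'=3^{\ell+1}\gamma_i$, and $\Delta=0$. By (4), we realize $\theta$ by moving switch $i\ge1$ to $(3-\xi_i,\frac52)$, where

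$$
3\cdot4^{\ell-1}\Bigl(\frac{\xi_i}{1-\xi_i}\Bigr)^3=\frac{1-\theta_i}{1+\theta_i}.
$$

The right side lies in $[(16\nu^2)^{-1},16\nu^2]$. Thus $\xi_i\le\nu^{O(1)}2^{-2\ell/3}$ and $|d\xi_i/d\eta|\le\nu^{O(1)}$.

Put $\zeta=2^{-\ell}$. We also allow three sites to move upward by at most $4\zeta$, by amounts chosen below and independent of $\eta$:

- the site $u$ of test $0$;
- one site of the isolated hole;
- the gate site $(-1,\frac12)$ of the foot $(e_0,d)$, which controls its unused left output.

None of these moves changes $S$. Call the resulting diagram $D_\eta$. Since $\ell\ge c_1\log\nu$, we have

$$
D_\eta\in\mathcal N_1(D,\rho),\qquad W_1(D_\eta,D_{\eta'})\le\nu^{O(1)}|\eta-\eta'|.
$$

By (5)–(7),

$$
\sigma(D_\eta)\ge|\eta|R^{-O(1)},\qquad\|T^N\|\le\exp\bigl(-N\eta^2R^{-O(1)}\bigr). \tag{9}
$$

The vector $v_\eta=v(\mathbf x_\theta)$ has norm at most $R^{O(1)}$ and entry $1$ at $o$. Every row of $B$ annihilates it except the row of $u$. That row gives $\omega q$, where $\omega\ne0$ is independent of $\eta$ and $|\omega|=O(1)$. In particular, $\sigma(D_0)=0$.

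*Step 2: a nonzero residual when $\alpha=1$.* Delete row $u$ and column $o$ from $B$ to obtain $B^-$. Deleting row and column $0$ from $A(\theta)$ leaves a matrix $\begin{pmatrix}I&0\\ *&I\end{pmatrix}$. The proof of (7) therefore shows that $B^-$ is injective with singular values at least $R^{-O(1)}$, also at $\eta=0$.

For a function $f$, let $c_f$ be the least-squares fit to its values using $B^-$, extended by zero at $o$. Let $e(f)$ be the value of $f$ at $u$ minus the value of this spline at $u$. The functional $e$ is linear. It does not depend on the isolated hole, which forms a separate diagonal block.

Every coefficient vector is uniquely a vector vanishing at $o$ plus a multiple of $v_\eta$, and this multiple affects only row $u$. Hence, for $\eta\ne0$,

$$
(B^+z)_o=\frac{e(f_{D_\eta})}{\omega q}. \tag{10}
$$

Set $\eta=0$, fix $f$, and try the five locations $u+(0,j\zeta)$, $0\le j\le4$. The vector $c_f$ is the same for all five. They lie in one cell, so the spline is a cubic polynomial along them. The fourth difference of the five residuals therefore equals that of $f$. At one of the locations,

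$$
|e(f)|\ge\tfrac1{16}(\zeta/H)^4\min|\partial_y^4f|, \tag{11}
$$

where the minimum is over the segment. In case 1 of Assumption 1, apply this to $f=\mathcal E(y-x)$. The minimum is bounded below by a positive constant.

In case 3, let $f$ be the change in the eminence function when a point $(\bar x,\bar y)$ of the isolated hole moves up by $\zeta/H$:

$$
f(x,y)=\int_0^{\zeta/H}\bigl[\mathcal K-(\bar y+a-\bar x)\,\partial_y\mathcal K\bigr](x-\bar x,\,y-\bar y-a)\,da .
$$

Evenness gives $\partial_y^5\mathcal K(0,0)=0$, and the diagram has small diameter. Hence $|\partial_y^4f|$ is at least a constant times $\zeta/H$ on the segment. Fix the location of $u$ given by (11). The two diagrams, with and without the move in the isolated hole, have residuals differing by $e(f)$. One of these residuals has modulus at least $|e(f)|/2$.

In both cases we have chosen the auxiliary moves so that $|e(f_{D_0})|\ge(hR)^{-O(1)}$. By (2) and Lemma 5(2), applied to $B^-$, the map $\eta\mapsto e(f_{D_\eta})$ has Lipschitz constant at most $(hR)^{O(1)}$.

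*Step 3: conclusion when $\alpha=1$.* By (9), (10) and Step 2, there is $3\le L_1\le(hR)^{O(1)}$ such that, for $0<|\eta|\le1/L_1$,

$$
|(B^+z)_o|\ge\frac1{L_1|\eta|},\qquad\|B^+z\|\le\frac{L_1}{|\eta|},\qquad\|T^N\|\le e^{-N\eta^2/L_1},\qquad W_1(D_\eta,D_{-\eta})\le L_1|\eta|,
$$

and $(B^+z)_o$ changes sign with $\eta$. For $N\ge L_1^4$, take $\eta=L_1/\sqrt N$. Then $\|T^N\|\le1/(2L_1^2)$.

Since $\Phi_N=(I-T^N)B^+z$, the numbers $\Phi_N(D_{\pm\eta})_o$ have opposite signs and modulus at least $\sqrt N/(2L_1^2)$. The two diagrams are at distance at most $L_1^2/\sqrt N$. Thus $\Lambda_{N,1}(D,\rho)\ge N/L_1^4$.

*Step 4: the case $\alpha=1/2$.* Restrict $c^*$ in (1) to the touched indices. Its entries are bounded away from zero, because $\mathcal E(t_0)\neq0$.

The unused left output of the foot $(e_0,d)$ carries $x_0=1$. Raising its gate site by $\zeta$ multiplies this entry of $v_0$ by $\lambda(\frac12+\zeta)$ and changes no other entry. Since $\lambda(\frac12)=1$ and $\lambda'(\frac12)\ne0$, one of the two locations gives $|\langle c^*,v_0\rangle|\ge R^{-O(1)}\|v_0\|$. Fix that location.

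Choose $3\le L_1\le R^{O(1)}$ so that $|\langle c^*,v_0\rangle|\ge\|v_0\|/L_1$ and $\|c^*\|\le L_1$, and so that $\|T^N\|\le e^{-N\eta^2/L_1}$ and $W_1(D_0,D_\eta)\le L_1|\eta|$ for $|\eta|\le1/L_1$. For $N\ge L_1^4$, take $\eta=L_1/\sqrt N$.

The vector $\Phi_N(D_0)$ lies in the row space of $B(D_0)$, so it is orthogonal to $v_0$. Its distance from $c^*$ is therefore at least $1/L_1$. By (1), the vector $\Phi_N(D_\eta)$ is within $1/(2L_1)$ of $c^*$. Hence $\Lambda_{N,1}(D,\rho)\ge\sqrt N/(2L_1^3)$.

In all cases, taking $c_2$ large enough that $L\ge L_1^4$ completes the proof. ∎

## References

- H. Adams et al. Persistence images: a stable vector representation of persistent homology. *J. Mach. Learn. Res.* 18, 2017.
- J. Agerberg, A. Guidolin, A. Martinelli, P. Roos Hoefgeest, D. Eklund and M. Scolamiero. Certifying robustness via topological representations. arXiv:2501.10876, 2025.
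- P. Bagchi, S. Majhi, A. Mitra and Ž. Virk. Statistical inference for persistence diagrams via landmark embeddings: minimax theory and finite approximation. arXiv:2609.07691, 2026.
- Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- G. E. Coxson. The P-matrix problem is co-NP-complete. *Math. Programming* 64, 1994.
- Z. Dong, H. Lin and C. Zhou. Persistence B-spline grids: stable vector representation of persistence diagrams based on data fitting. arXiv:1909.08417, 2019.
- M. Fu. The real structured singular value is hardly approximable. *IEEE Trans. Automat. Control* 42, 1997.
- M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
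- G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- R. Kyng and P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.
- A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems* 6, 1993.
- S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems* 6, 1993.
- S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Review* 41, 1999.
- I. J. Schoenberg and A. Whitney. On Pólya frequency functions III. *Trans. Amer. Math. Soc.* 74, 1953.
- A. Virmaux and K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.
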